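# Least favourable laws for quantiles of the empirical $p$-Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p>1$ and let $\hat P_N$ be the empirical measure of $N$ independent samples from a law $P$ on $[0,1]$. We ask which laws maximise the normalised $\alpha$-quantile of $\mathcal W_p(\hat P_N,P)$ as $N\to\infty$. For $p=1$, Cohen, Tegnér and Wiesel proposed mixtures of the uniform law and the fair coin on $\{0,1\}$, and they expected a similar answer for $p>1$. We show that for $p>1$ this family contains a maximiser if and only if $\alpha$ is at least a critical level $\alpha_p\in(0,1)$. For $p\ge2$ we determine $\alpha_p$ exactly: it is the level at which a symmetric three-point law overtakes the coin. For every $p>1$ all maximisers have finite support. As $\alpha\downarrow0$ they converge to the uniform law, and their number of atoms has order $\log(1/\alpha)$.

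## 1. Notation and main results

A Wasserstein ball around the empirical measure is a distribution-free confidence region only if its radius suffices for the worst sampling law. We study the worst laws on $[0,1]$ for large samples and for distances of order $p>1$.

Fix $p>1$. Let $\mathfrak P$ be the set of probability measures on $[0,1]$, and let
$$\mathcal W_p^p(P,P')=\inf_\pi\int|x-y|^p\,\pi(dx,dy),$$
where $\pi$ runs over the couplings of $P$ and $P'$. We write $\hat P_N$ for the empirical measure of $N$ independent samples from $P$, and $q_\alpha(X)$ for the lower $\alpha$-quantile of $X$. The standard normal variable $Z$ has density $\varphi$ and distribution function $\Phi$, and $G=2\Phi-1$ is the distribution function of $|Z|$. The *coin* is the law $(\delta_0+\delta_1)/2$.

The worst-case order of $\mathcal W_p(\hat P_N,P)$ is $N^{-1/(2p)}$; see Fournier and Guillin [6] and Bobkov and Ledoux [3]. Samworth and Johnson [12, Corollary 2.7(b)] found the limit distribution for a fixed law of finite support. Hundrieser, Klatt, Staudt and Munk [7] describe it for a general fixed law, as a Gaussian supremum over Kantorovich potentials.

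The problem of maximising quantiles over $P$ was posed by Cohen, Tegnér and Wiesel [4]. Their Theorem 1.1 states that, for $p=1$, an asymptotic maximiser can be found at each level among the laws
$$P^\lambda=\lambda\,\frac{\delta_0+\delta_1}2+(1-\lambda)\,\mathcal U([0,1]),\qquad\lambda\in[0,1].$$
At the end of their Section 4 they anticipate a similar result for $p>1$. We determine how far this extension holds. We do not use their theorem and make no claim about $p=1$.

The *gaps* of $P$ are the bounded components $(a_i,b_i)$ of the complement of its support. A gap has *length* $g_i=b_i-a_i$ and *height* $u_i=P([0,a_i])$. Let $Y$ be twice a standard Brownian bridge, so that $\operatorname{Var}Y(u)\le1$, and set
$$S_P=\sum_i g_i^p\,|Y(u_i)|.$$

**Theorem 1.1.** *Let $p>1$. For every $\alpha\in(0,1)$,*
$$r_p(\alpha):=\lim_{N\to\infty}\sup_{P\in\mathfrak P}q_\alpha\big(2\sqrt N\,\mathcal W_p^p(\hat P_N,P)\big)=\max_{P\in\mathfrak P}q_\alpha(S_P).\tag{1.1}$$
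*Call the maximisers on the right least favourable at level $\alpha$.*

1. *Every least favourable law has finite support containing $0$ and $1$, and has mean $1/2$.*
2. *There is $\alpha_p$ with $0<\alpha_p\le G((p-1)^{-1/2})$ such that the coin is least favourable if and only if $\alpha\ge\alpha_p$. For $\alpha>\alpha_p$ it is the only least favourable law.*
3. *There is $c_p\in(0,\infty)$ such that $r_p(\alpha)\sim c_p(\log(1/\alpha))^{1/2-p}$ as $\alpha\downarrow0$. If $P_\alpha$ is least favourable at level $\alpha$, then $P_\alpha\Rightarrow\mathcal U([0,1])$ as $\alpha\downarrow0$, and*
$$\frac2{2p-1}\le\liminf_{\alpha\downarrow0}\frac{|\operatorname{supp}P_\alpha|}{\log(1/\alpha)}\le\limsup_{\alpha\downarrow0}\frac{|\operatorname{supp}P_\alpha|}{\log(1/\alpha)}\le\frac p{p-1}\cdot\frac2{2p-1}.$$

For $p\ge2$ the critical level is determined by the three-point laws
$$T_s=\frac{1-s}2(\delta_0+\delta_1)+s\,\delta_{1/2}.$$

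**Theorem 1.2.** *Let $p\ge2$. Then $\alpha_p=G(z_p)$, where $z_p$ is the unique positive solution of*
$$\inf_{0<s<1}G\Big(\frac{2^{p-1}z}{\sqrt{1-s}}\Big)\,G\Big(\frac{2^{p-1}z}{\sqrt{s(1-s)}}\Big)=G(z).\tag{1.2}$$
*It satisfies $1.92<4^pz_p\le2.1$. For $G(1.92\cdot4^{-p})\le\alpha<\alpha_p$, every least favourable law is $T_s$ for some $s\in[0.1,0.51]$.*

*Remark 1.3.* The family $(P^\lambda)$ is compact, and $P^\lambda$ has no gap if $\lambda<1$. By Proposition 2.2 below, restricting the supremum in (1.1) to this family therefore gives the limit $G^{-1}(\alpha)$. So the family is asymptotically optimal exactly when $\alpha\ge\alpha_p$, even if $\lambda$ may depend on $N$. As $\alpha\downarrow0$ it gives a value of order $\alpha$, whereas the optimum decays only logarithmically.

The closest analogue of Theorem 1.2 known to us is due to Székely and Bakirov [14]. They found the critical level above which a single squared normal variable has the largest quantile among nonnegative Gaussian quadratic forms of given mean. Their problem diagonalises into independent terms, while here the correlations are part of the optimisation.

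Section 2 proves (1.1), reduces the problem to finite support and derives conditions for optimality. Sections 3 and 4 prove the two theorems. Section 5 treats confidence regions.

## 2. Brownian bridge approximation and reduction to measures with finite support

We use the following published inequalities.

**Lemma 2.1.** *Let $X$ be a nondegenerate centred Gaussian vector in $\mathbb R^n$, and let $K\ne\mathbb R^n$ be closed, convex and symmetric, with nonempty interior.*

- **(S)** *(Latała and Oleszkiewicz [9].) The function $t\mapsto G^{-1}(\Pr(X\in tK))/t$ is nondecreasing.*
- **(B)** *(Cordero-Erausquin, Fradelizi and Maurey [5].) The function $x\mapsto\log\Pr(X\in e^xK)$ is concave.*
- **(KS)** *(Khatri [8], Šidák [13].) For linear $L$, $\Pr(X\in K,\,|L(X)|\le v)\ge\Pr(X\in K)\Pr(|L(X)|\le v)$.*
- **(A)** *(Anderson [1].) $\Pr(X+x\in K)\le\Pr(X\in K)$ for all $x$.*

*Moreover (Ball [2]), if $\Psi:\mathbb R^2\to[0,\infty)$ is even and log-concave with $0<\int\Psi<\infty$, then $x\mapsto(\int_{\mathbb R}\Psi(rx)\,dr)^{-1}$ is a norm.*

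Write $F_P(t)=\Pr(S_P\le t)$ for $t>0$, and note that $F_P(t)\ge\Pr(\|Y\|_\infty\le t)>0$. The Gaussian inequalities pass to the events $\{S_P\le t\}$ by truncating the sum. In particular, if $P$ has a gap, then $F_P$ is continuous and strictly increasing.

**Proposition 2.2.** *For fixed $P$ we have $2\sqrt N\,\mathcal W_p^p(\hat P_N,P)\Rightarrow S_P$. If $P_N\Rightarrow P$ along a subsequence and $\hat P_N$ is sampled from $P_N$, then along that subsequence, for every $t>0$,*
$$\liminf\Pr\big(2\sqrt N\,\mathcal W_p^p(\hat P_N,P_N)\le t\big)\ge F_P(t),\qquad\liminf F_{P_N}(t)\ge F_P(t).$$

*Proof.* Let $\nu_P$ be the image of Lebesgue measure on $[0,1]$ under the distribution function of $P$. The quantile function of $P$ is $u\mapsto\nu_P([0,u))$, and every probability measure on $[0,1]$ is some $\nu_P$. The atoms of $\nu_P$ in $(0,1)$ are the $u_i$, with masses $g_i$. Hence
$$S_P=\int\nu_P(\{v\})^{p-1}|Y(v)|\,\nu_P(dv).$$
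Put $\nu_N=\nu_{P_N}$ and $\nu=\nu_P$. The distribution functions converge almost everywhere, so $\nu_N\Rightarrow\nu$.

Generate the sample from uniform variables with empirical distribution function $E_N$ and empirical quantile function $V_N$. By Donsker's theorem and Skorokhod's representation, we may assume that $Y^N=2\sqrt N(E_N-\mathrm{id})$ converges uniformly to $Y$, almost surely. With $I_u=[u\wedge V_N(u),u\vee V_N(u))$, the quantile formula for $\mathcal W_p$ reads
$$\mathcal W_p^p(\hat P_N,P_N)=\int_0^1\nu_N(I_u)^p\,du.$$
We have $v\in I_u$ if and only if exactly one of $u\le v$ and $u\le E_N(v)$ holds. The set of such $u$ has measure $|E_N(v)-v|$.

Let $\chi$ be continuous with $1_{[-\epsilon,\epsilon]}\le\chi\le1_{[-2\epsilon,2\epsilon]}$. Eventually all $I_u$ are shorter than $\epsilon$, and Fubini's theorem then gives
$$\int\nu_N(\{v\})^{p-1}|Y^N(v)|\,\nu_N(dv)\le2\sqrt N\,\mathcal W_p^p(\hat P_N,P_N)\le\int(\chi*\nu_N)^{p-1}|Y^N|\,d\nu_N.$$
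Since $\chi*\nu_N\to\chi*\nu$ uniformly, the right side tends to $\int(\chi*\nu)^{p-1}|Y|\,d\nu$. This tends to $S_P$ as $\epsilon\downarrow0$. So the upper limit of the middle term is at most $S_P$, and in the same way $\limsup S_{P_N}\le S_P$. Fatou's lemma yields both inequalities. If $P_N=P$, the left side also tends to $S_P$. ∎

Since $\mathfrak P$ is compact, the minimum
$$F_*(t)=\min_{P\in\mathfrak P}F_P(t)\le G(t)$$
exists. We call a minimiser *optimal at $t$*. Properties (S) and (B) pass to $F_*$, which is thus a continuous increasing bijection from $(0,\infty)$ to $(0,1)$. Proposition 2.2 and compactness now give (1.1), with $r_p=F_*^{-1}$. A law is least favourable at level $\alpha$ exactly when it is optimal at $r_p(\alpha)$.

Let $\mathfrak F$ be the set of laws whose support is finite and contains $0$ and $1$.

**Proposition 2.3.** *If $P$ is optimal at $t$, then $P\in\mathfrak F$. If $F_*(t)=G(z)$ and $g<1$ is a gap length of $P$, then for $v>0$,*
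$$G(z)\ge G(v)\,G(\lambda z)\qquad\text{whenever }\ 1\le\lambda\le\frac{1-vg^p/t}{(1-g)^p}.\tag{2.1}$$

*Proof.* We must have $\sum g_i=1$. Otherwise we could keep the heights and enlarge all lengths by a common factor, which would decrease $F_P(t)$.

Deleting a gap of length $g$ and height $u$, and rescaling the others, gives a law $P'$ with $S_P=(1-g)^pS_{P'}+g^p|Y(u)|$. By (KS) and (S),
$$F_*(t)\ge G(v)F_*(\lambda t)\ge G(v)G(\lambda z).$$
This is (2.1). For $v=g^{(1-p)/2}$ we can take $\lambda=1+pg+o(g)$ as $g\to0$, while $G(v)=1-o(g)$. So (2.1) excludes small $g$. There are therefore finitely many gaps, of total length one. ∎

Let $P\in\mathfrak F$ have masses $s_0,\dots,s_k$ and gap lengths $g_1,\dots,g_k$, listed from left to right. Put $Y_i=Y(u_i)$. With $y_0=y_{k+1}=0$, the vector $(Y_1,\dots,Y_k)$ has density
$$f(y)=(8\pi)^{-k/2}(s_0\cdots s_k)^{-1/2}e^{-Q(y)/2},\qquad Q(y)=\sum_{j=0}^k\frac{(y_{j+1}-y_j)^2}{4s_j}.\tag{2.2}$$
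By rescaling,
$$F_P(t)=t^k\int_{\sum g_i^p|y_i|\le1}f(ty)\,dy.\tag{2.3}$$
Set $\theta=tF_P'(t)/F_P(t)>0$. Property (B) gives
$$F_P(\lambda t)\le\lambda^\theta F_P(t)\qquad(\lambda>0).\tag{2.4}$$

**Lemma 2.4.** *Fix the heights and $t$, and let $H(w)=\Pr(\sum w_i|Y_i|\le t)$ for $w\in(0,\infty)^k$. As a function of $w_i$ alone, $1/H$ is convex and $w_iH$ is nondecreasing.*

*Proof.* Let $\Psi(y_i,r)$ be the integral of $f$ over the other coordinates, on the set $\sum_{j\ne i}w_j|y_j|\le t-|r|$. It is log-concave by Prékopa's theorem, and even in each variable separately. For the norm in Ball's theorem, $1/H=\|(1,w_i)\|$ and $1/(w_iH)=\|(1/w_i,1)\|$. The first expression is convex. The second is an even convex function of $1/w_i$, hence nonincreasing in $w_i$. ∎

**Proposition 2.5.** *If $P$ is optimal at $t$, then $P$ has mean $1/2$, and*
$$s_j\le\frac1{1+\theta}\quad(0\le j\le k),\qquad\quad\frac{p-1}p(k-1)\,\theta\le\theta^2-\theta+2k.\tag{2.5}$$
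*In particular $k\ge\theta$.*

*Proof.* Write $2u-1=\tanh\xi$. Then $Y(u)=U(\xi)/\cosh\xi$ for a stationary Ornstein–Uhlenbeck process $U$. So the law of $S_P$ is unchanged if we replace each $\xi_i$ by $\xi_i+c$ and each $g_i$ by
$$g_i\big(\cosh(\xi_i+c)/\cosh\xi_i\big)^{1/p}.$$
By Proposition 2.3 the new lengths cannot sum to less than one. Differentiating at $c=0$ gives $\sum g_iu_i=1/2$. This sum is the integral over $[0,1]$ of the distribution function of $P$, so the mean is $1/2$.

Let $\mathbb E_t$ denote expectation conditional on $S_P\le t$, and put $\psi(x)=\log F_P(te^x)$. From (2.3),
$$\theta=\psi'(0)=k-\mathbb E_tQ,\qquad\psi''(0)=-2\mathbb E_tQ+\operatorname{Var}_tQ\ge-2k.$$
Let $e_j\ge0$ be the conditional expectation of the $j$th term of $Q$. By (2.2), $\partial_{s_j}\log F_P(t)=-(1-e_j)/(2s_j)$, and by optimality this does not depend on $j$. Since $\sum(1-e_j)=1+\theta$, we get $(1+\theta)s_j=1-e_j\le1$.

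The function $H$ is smooth, by a change of variables. At $w_i=g_i^p$ define
$$\theta_i=-w_i\,\partial_iH/H,\qquad M_{ij}=w_iw_j\,\partial_{ij}H/H.$$
Since $H(\lambda w)=F_P(t/\lambda)$, we have $\sum\theta_i=\theta$ and $\sum_{i,j}M_{ij}=\psi''(0)+\theta^2+\theta$.

Perturb $g_i$ to $g_i(1+\epsilon a_i)$, where $\sum g_ia_i=0$. The first and second order conditions give
$$\theta_i=\theta g_i,\qquad\sum_{i,j}a_ia_jM_{ij}\ge\frac{p-1}p\,\theta\sum_i g_ia_i^2.$$
Sum the inequality over an orthonormal basis of these vectors $a$, for the inner product with weights $g_i$. This yields
$$\frac{p-1}p(k-1)\,\theta\le\sum_i\frac{M_{ii}}{g_i}-\sum_{i,j}M_{ij}.$$
Lemma 2.4 gives $M_{ii}\le2\theta_i^2$, so the first sum is at most $2\theta^2$. This proves (2.5). ∎

We also need lower bounds on $F_P$ that are uniform in the heights. Put
$$\ell(a)=-\log\mathbb Ee^{-a|Z|}=\log\big(\sqrt{\pi/2}\,h(a)\big),\qquad h=\frac{\varphi}{1-\Phi}.$$
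The function $\ell$ is concave, with $\ell(0)=0$ and $\ell'(a)=h(a)-a$. We recall the Mills ratio bounds $a\le h(a)\le a+1/a$.

**Lemma 2.6.** *Let $P\in\mathfrak F$ and $t>0$. There is an integer $n\ge1$ with*
$$F_P(t)\ge\frac{n^n}{n!}\,\mathbb Ee^{-nS_P/t}.\tag{2.6}$$
*The principal minors of order $m$ of the covariance matrix $\Sigma$ of $(Y_i)$ are at most $4^m(m+1)^{-m-1}$. If they are at most $C\rho^m$ for all $m\ge0$, then*
$$\mathbb Ee^{-\lambda S_P}\ge C^{-1/2}\exp\Big(-\sum_i\ell\big(\lambda\sqrt\rho\,g_i^p\big)\Big)\qquad(\lambda>0).\tag{2.7}$$

*Proof.* Take $n=\lceil\theta\rceil$. By (2.4),
$$\mathbb Ee^{-nS_P/t}=\int_0^\infty ne^{-nx}F_P(xt)\,dx\le F_P(t)\,\Gamma(\theta+1)n^{-\theta}.$$
The factor $\Gamma(\theta+1)n^{-\theta}$ is log-convex in $\theta$ and equals $n!/n^n$ at both $n-1$ and $n$. This proves (2.6).

By (2.2), a principal minor of order $m$ is $4^m$ times a product of $m+1$ positive numbers with sum one. The stated bound follows.

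Finally use the classical identity $e^{-|x|}=\mathbb Ee^{-x^2/(2Z^2)}$. With independent copies $Z_i$ of $Z$ and $d_i=\lambda^2g_i^{2p}/Z_i^2$, it gives
$$\mathbb Ee^{-\lambda S_P}=\mathbb E\det(I+\Sigma\operatorname{diag}(d))^{-1/2}.$$
Expanding in principal minors bounds the determinant by $C\prod(1+\rho d_i)$. The same identity in dimension one gives $\mathbb E(1+\rho d_i)^{-1/2}=\exp(-\ell(\lambda\sqrt\rho\,g_i^p))$. ∎

## 3. Proof of Theorem 1.1

Formula (1.1) and part 1 were proved in Section 2.

*Proof of part 2.* Since $G\log(1/G)\le1-G$,
$$\frac{xG'(x)}{G(x)\log(1/G(x))}\ge xh(x)\ge x^2.$$
Thus $x^{1/(p-1)}\log(1/G(x))$ is nonincreasing for $x\ge(p-1)^{-1/2}$. For $t$ in this range and $g\le1$, it follows that $G(tg^{1-p})\ge G(t)^g$. For $P\in\mathfrak F$ we have $S_P\le\max_ig_i^{p-1}|Y_i|$, so (KS) gives
$$F_P(t)\ge\prod_iG(tg_i^{1-p})\ge G(t).$$
On the other hand, a law with two gaps has $F_P(t)=O(t^2)$ as $t\downarrow0$. By (S) and continuity, the set where $F_*=G$ is therefore a half-line $[z_p,\infty)$ with $0<z_p\le(p-1)^{-1/2}$. Put $\alpha_p=G(z_p)$.

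Suppose $P$ is optimal at $t>z_p$. By (S), $F_P\le G$ on $(0,t]$, so $F_P=G$ on $[z_p,t]$. By (2.3), $F_P$ extends to an entire function with a zero of order $k$ at the origin. Hence $k=1$. As $P$ has mean $1/2$, it is the coin. ∎

The next argument obtains a small ball constant by superadditivity. This idea is familiar for a fixed norm; see Li and Linde [10] and Lifshits and Simon [11]. Here the norm is optimised as well.

*Proof of part 3.* Put
$$\beta=\frac2{2p+1},\qquad\gamma=\frac2{2p-1},\qquad\Lambda_P(\lambda)=-\log\mathbb Ee^{-\lambda S_P},\qquad\Lambda=\sup_{P\in\mathfrak F}\Lambda_P.$$

*The optimal value.* The minors in Lemma 2.6 are at most $4^m/m!\le e^{4/\rho}\rho^m$ for every $\rho>0$. Also $\ell(a)\le C_pa^{1/p}$ for some constant $C_p$. So (2.7) gives
$$\Lambda(\lambda)\le2/\rho+C_p(\lambda\sqrt\rho)^{1/p}.$$
The choice $\rho=\lambda^{-\beta}$ shows that $\kappa=\sup_{\lambda>0}\lambda^{-\beta}\Lambda(\lambda)$ is finite. It is clearly positive.

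Given $P\in\mathfrak F$, form the law with gaps of length $g_i/n$ at heights $(j+u_i)/n$, for $0\le j<n$. Conditionally on the values $Y(j/n)$, the $n$ pieces of $Y$ are independent time-changed copies of $n^{-1/2}Y$, shifted by affine functions. By (A), the shifts can only decrease the Laplace transform. Thus
$$\Lambda(n^{1/\beta}\lambda)\ge n\Lambda(\lambda).$$
As $\Lambda$ is nondecreasing, $\Lambda(\lambda)\sim\kappa\lambda^\beta$ as $\lambda\to\infty$.

Define the strictly increasing function $b$ by $\sup_{\lambda>0}(a\lambda^\beta-\lambda t)=b(a)t^{-\gamma}$. Since $\log(n^n/n!)\ge(1-\epsilon)n-C_\epsilon$ for every $\epsilon>0$, (2.6) gives the implication
$$\Lambda_P(\lambda)\le a\lambda^\beta+C\ \text{ for all }\lambda\quad\Longrightarrow\quad-\log F_P(t)\le(b(a)+o(1))\,t^{-\gamma}.\tag{3.1}$$
Here $t\downarrow0$, and the error is uniform in $P\in\mathfrak F$ for fixed $a$ and $C$. Conversely, Markov's inequality gives $F_*(t)\le e^{\lambda t-\Lambda(\lambda)}$. Hence
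$$-\log F_*(t)\sim b(\kappa)\,t^{-\gamma}.\tag{3.2}$$
Inverting this proves the asymptotic formula for $r_p$.

*The number of atoms.* Apply (2.4) to $P_\alpha$ at $t=r_p(\alpha)$. It gives $F_*(\lambda t)\le\lambda^\theta F_*(t)$. By (3.2), for each fixed $\lambda>0$,
$$\theta\log\lambda\ge(1-\lambda^{-\gamma}+o(1))\log(1/\alpha).$$
Taking $\lambda$ close to one on either side shows that $\theta\sim\gamma\log(1/\alpha)$. By (2.5),
$$\theta\le k,\qquad k\Big(\frac{p-1}p-\frac2\theta\Big)\le\theta.$$
The bounds on $|\operatorname{supp}P_\alpha|=k+1$ follow.

*The weak limit.* Fix $u\in(0,1)$, and let $x=\nu_P([0,u))$ be the $u$-quantile of $P\in\mathfrak F$. Splitting the bridge at $u$ gives
$$S_P\le|Y(u)|+x^p\sqrt u\,S'+(1-x)^p\sqrt{1-u}\,S''.$$
The three terms are independent. Each of $S'$ and $S''$ is zero or has the law of $S_{P'}$ for some $P'\in\mathfrak F$. Therefore
$$\Lambda_P(\lambda)\le\ell(\lambda)+\kappa\lambda^\beta\big[x^{p\beta}u^{\beta/2}+(1-x)^{p\beta}(1-u)^{\beta/2}\big].$$
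Since $p\beta+\beta/2=1$, Hölder's inequality shows that the bracket is less than one unless $x=u$. Also $\ell(\lambda)=o(\lambda^\beta)$ as $\lambda\to\infty$. So all laws with $|x-u|\ge\epsilon$ satisfy the hypothesis of (3.1) with common constants $a<\kappa$ and $C$. By (3.2), none of them is optimal at small $t$. The $u$-quantile of $P_\alpha$ thus tends to $u$ for every $u$. ∎

## 4. Proof of Theorem 1.2

We begin with an elementary estimate for $D(x)=x-\ell(x^2)$.

**Lemma 4.1.** *We have $D(x)\ge x-0.8x^2$ for $x\ge0$, $D(x)\ge0.305$ for $x\ge0.53$, and $D(x)\ge0.41$ for $x\ge2.5$.*

*Proof.* The concave function $\ell$ lies below its tangents. To six decimals, $h(0),\dots,h(3)$ equal $0.797885$, $1.525135$, $2.373216$ and $3.283099$. The tangents at these points give the following concave minorants of $D$.

| tangent at | minorant | interval | endpoint values exceed |
|---|---|---|---|
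| $0$ | $x-0.8x^2$ | $[0.53,0.7]$ | $0.3052,\ 0.3079$ |
| $1$ | $x-0.1228-0.5252x^2$ | $[0.7,1.2]$ | $0.3198,\ 0.3209$ |
| $2$ | $x-0.3437-0.3733x^2$ | $[1.2,1.57]$ | $0.3187,\ 0.3061$ |
| $3$ | $x-0.5653-0.2831x^2$ | $[1.57,1.9]$ | $0.3068,\ 0.3127$ |

For $x\ge1.9$ use $D(x)\ge x-\log\big(\sqrt{\pi/2}\,(x^2+x^{-2})\big)$. The derivative of the right side has the sign of $x+2-x^4(2-x)$, which is positive. Its values at $1.9$ and $2.5$ exceed $0.316$ and $0.416$. ∎

**Proposition 4.2.** *Let $p\ge2$ and $t=\tau4^{-p}$, where $1.92\le\tau\le2.1$. A law that is optimal at $t$ is either the coin or $T_s$ with $0.1\le s\le0.51$.*

*Proof.* Let $P$ be optimal and different from the coin. Then $k\ge2$ by Proposition 2.5.

*Step 1: all $s_j\le0.51$ and all $g_i>1/12$.* Write $F_*(t)=G(z)$, so that $z\le t<0.132$. By (S), $\theta\ge zG'(z)/G(z)\ge e^{-z^2/2}>0.99$. Now (2.5) gives $s_j\le0.51$.

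Suppose some gap has length $g\le1/12$, and take $v=0.18/g\ge2.16$. Since $g^p/t\le16g^2/1.92$,
$$\frac{1-vg^p/t}{(1-g)^p}\ge\frac{1-1.5g}{(1-g)^2}\ge1+0.49g=:\lambda.$$
As $\lambda z<0.14$, we have $G(\lambda z)\ge(1+0.49ge^{-0.14^2/2})G(z)\ge(1+0.48g)G(z)$. Also $1-G(v)\le2\varphi(2.16)/v\le0.44g$. But $(1+0.48g)(1-0.44g)>1$, which contradicts (2.1).

*Step 2: reduction to the exponent two.* Let
$$\Pi=\Pr\Big(\sum g_i^2|Y_i|\le0.12\Big)=\Pr\Big(\sum(4g_i)^2|Y_i|\le1.92\Big).$$
Change the weights from $(4g_i)^2$ to $(4g_i)^p$ one at a time. Lemma 2.4 gives
$$F_P(1.92\cdot4^{-p})\ge\Pi\,\prod_i\max(1,4g_i)^{2-p}\ge4^{2-p}\,\Pi,$$
because $\prod\max(1,4g_i)\le\max_{m\in\mathbb N}(4/m)^m=4$. By (S), the left side is at most $G(1.92\cdot4^{-p})$. Hence
$$\Pi<0.12\sqrt{2/\pi}.\tag{4.1}$$

*Step 3: $k=2$ and $s_1>0.1$.* Suppose that the principal minors of order $m$ of $\Sigma$ are at most $\rho^{m-1}$ for all $m\ge0$, where $\rho\le16/27$. Put $\omega=\sqrt\rho/0.12$. Apply Lemma 2.6 with exponent two and $C=1/\rho$, and compare with (4.1). For some $n\ge1$, the numbers $x_i=\sqrt{n\omega}\,g_i$ satisfy
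$$\sum_iD(x_i)<\Delta_n:=\sqrt{n\omega}-\log\Big(\sqrt{\pi/2}\;\omega\,\frac{n^n}{n!}\Big).\tag{4.2}$$
The increment $\Delta_{n+1}-\Delta_n=\sqrt\omega(\sqrt{n+1}-\sqrt n)-n\log(1+1/n)$ decreases with $n$. It is negative at $n=2$, because $\sqrt\omega<2.533$. So $\Delta_n\le\Delta_2$ for $n\ge2$.

The choice $\rho=16/27$ is always admissible. Indeed, $4^m(m+1)^{-m-1}$ equals $1,1,16/27$ for $m=0,1,2$, and its successive ratios decrease. For this choice,
$$\Delta_1<0.449,\qquad\Delta_2<0.805,\qquad\sqrt\omega>2.532,\qquad\sqrt{2\omega}>3.58.$$
Suppose $k\ge3$, and apply Step 1 and Lemma 4.1. If $n=1$, each $x_i$ exceeds $0.211$, so $\sum D(x_i)\ge3\cdot0.175>\Delta_1$. If $n\ge2$, each $x_i$ exceeds $0.298$, so $D(x_i)\ge0.226$. There are then three cases.

- If $k\ge4$, the sum is at least $0.904$.
- If $k=3$ and two of the $x_i$ are at least $0.53$, it is at least $0.836$.
- If $k=3$ and two are below $0.53$, the third exceeds $2.5$, and the sum is at least $0.862$.

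Each case contradicts (4.2). Hence $k=2$. Write $s=s_1$ and assume, by reflection, that $g_1\ge g_2$.

If $s\le0.1$, then $\det\Sigma=16s_0ss_2\le4s(1-s)^2\le0.324$, so $\rho=0.324$ is admissible. For this choice,
$$\Delta_1<0.396,\qquad\Delta_2<0.605,\qquad\sqrt\omega>2.17,\qquad\sqrt{2\omega}>3.08.$$
If $n=1$, then $x_1>1$ and $x_2>0.18$, so the sum in (4.2) is at least $0.305+0.154$. If $n\ge2$, then either both $x_i\ge0.53$, or $x_1>2.5$ and $x_2>0.25$. In both cases the sum is at least $0.61$. These contradictions show that $s>0.1$.

Since $P$ has mean $1/2$, its other masses are
$$s_0=\tfrac12-g_2s,\qquad s_2=\tfrac12-g_1s.\tag{4.3}$$

*Step 4: $g_2>0.35$.* Suppose $g=g_2\in(1/12,0.35]$. Let $\sigma^2=\operatorname{Var}(Y_2\mid Y_1)=4/(1/s+1/s_2)$. By (4.3) and the Cauchy–Schwarz inequality,
$$\sigma\le\frac{\sqrt2}{1+\sqrt{g_1}}\le0.783.$$
Also $1/s+1/s_0\le1/s+1/(0.5-0.35s)\le12.2$, by convexity on $[0.1,0.51]$.

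To estimate $\Pi$, integrate (2.2) first over the symmetric interval $g_1^2|y_1|\le0.12-g^2|y_2|$. Jensen's inequality on this interval, together with $\operatorname{Var}Y_1\le1$, gives
$$\frac{\Pi}{0.12\sqrt{2/\pi}}\ge\frac1{(1-g)^2}\exp\Big(-\frac{12.2\cdot0.12^2}{24\cdot0.65^4}\Big)\,\mathbb E\big(1-6.525\,g^2|Z|\big)_+.$$
The exponential exceeds $0.959$. For $a,c>0$ we have $\mathbb E(1-a|Z|)_+\ge G(c)-2a(\varphi(0)-\varphi(c))$. Taking $c\to\infty$ and $c=1.25$ bounds the expectation below by $1-5.21g^2$ and by $0.788-2.83g^2$. Finally,
$$\begin{aligned}0.959\,(1-5.21g^2)&>(1-g)^2&&\text{on }[1/12,1/4],\\0.959\,(0.788-2.83g^2)&>(1-g)^2&&\text{on }[1/4,0.35],\end{aligned}$$
since both differences are concave and positive at the endpoints. This contradicts (4.1).

*Step 5: $g_1=g_2$.* Put $\delta=g_1-g_2\in[0,0.3)$ and $\eta=4^{p-1}t^2$. By (4.3),
$$s_0=\frac{1-s+\delta s}2,\qquad s_2=\frac{1-s-\delta s}2.$$
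We compare $P$ with $T_s$, which corresponds to $\delta=0$ and the same $s$.

Write $c_j=1/s+1/s_j$ for $j=0,2$. The inverse covariance matrix $A=A(\delta)$ of $(g_1^pY_1,g_2^pY_2)/t$ has entries
$$A_{11}=\frac{\eta c_0}{(1+\delta)^{2p}},\qquad A_{22}=\frac{\eta c_2}{(1-\delta)^{2p}},\qquad A_{12}=-\frac{\eta}{s(1-\delta^2)^p}.$$
We have $\det A=\eta^2(1-\delta^2)^{-2p}/(s_0ss_2)$ and
$$F_P(t)=\frac{\sqrt{\det A}}{2\pi}\int_{|x_1|+|x_2|\le1}e^{-x^\top Ax/2}\,dx.$$
The integral is convex in $A$ and invariant under exchanging the diagonal entries. Replacing both entries by their average therefore cannot increase it. Diagonalising the averaged matrix gives
$$F_P(t)\ge\frac{\sqrt{\det A}}{\pi}J(\mu_-)J(\mu_+),\qquad J(\mu)=\int_0^1e^{-\mu x^2/4}dx,\qquad\mu_\pm=\tfrac12\operatorname{tr}A\pm|A_{12}|,$$
with equality when $\delta=0$.

The arithmetic–geometric mean inequality gives $\mu_-\ge\eta/\sqrt{s_0s_2}\ge2\eta/(1-s)$, which is the value of $\mu_-$ at $\delta=0$. So $\mu_+=\mu_-+2|A_{12}|$ is also at least its value at $\delta=0$. Since $(\log J)'\ge-1/12$ on $[0,\infty)$, we obtain
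$$\log\frac{F_P(t)}{F_{T_s}(t)}\ge p\delta^2-\frac{\operatorname{tr}A(\delta)-\operatorname{tr}A(0)}{12}=p\delta^2-\frac{\tau^2}{48}R,\tag{4.4}$$
where
$$R=4^{-p}\big[c_0(1+\delta)^{-2p}+c_2(1-\delta)^{-2p}-2c\big],\qquad c=\frac1s+\frac2{1-s}.$$

The power series of $c_2(1-\delta)^{-2p}$ in $\delta$ has nonnegative coefficients, and $c_0(1+\delta)^{-2p}$ is the same series evaluated at $-\delta$. Thus $R/\delta^2$ is nondecreasing in $\delta$. At $\delta=0.3$,
$$R=c_0\,2.6^{-2p}+c_2\,1.4^{-2p}-2c\,4^{-p}.$$
This decreases in $p\ge2$, because $c_2\ge c$ and $0.7^{-4}\log1.4>\log4$. At $\delta=0.3$ and $p=2$,
$$16R=\frac{1.3^{-4}+0.7^{-4}-2}{s}+\frac{2\cdot1.3^{-4}}{1-0.7s}+\Big(\frac{2\cdot0.7^{-4}}{1-1.3s}-\frac4{1-s}\Big).$$
The bracket has nonnegative Taylor coefficients, so $16R$ is convex in $s$. Its values at $s=0.1$ and $s=0.51$ are below $31.1$ and $22.6$. Throughout our range, therefore,
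$$\frac{\tau^2}{48}R\le\frac{2.1^2\cdot31.1}{48\cdot16\cdot0.09}\,\delta^2\le1.99\,\delta^2.$$
By (4.4), optimality forces $\delta=0$. Hence $P=T_s$. ∎

*Proof of Theorem 1.2.* Let $z_p$ be as in Section 3. For $T_s$, the variables $(Y_1\pm Y_2)/2$ are independent, with variances $1-s$ and $s(1-s)$. Since $|Y_1|+|Y_2|=\max|Y_1\pm Y_2|$, the product in (1.2) equals $F_{T_s}(z)$.

Put $m=1/((1-s)\sqrt s)$, and keep the notation $t,\tau,\eta$. The bounds $e^{-x^2/6}\le G(x)/(\sqrt{2/\pi}\,x)\le1$ give
$$\frac{\tau m}{\sqrt{8\pi}}\,e^{-\eta m^2/6}\le\frac{F_{T_s}(t)}{G(t)}\le\frac{\tau m}{\sqrt{8\pi}}\,e^{t^2/6}.$$
For $\tau=1.92$ and $s=1/3$, the right side is below $0.998$. Hence $4^pz_p>1.92$.

For $\tau=2.1$ and $s\in[0.1,0.51]$, we have $\eta\le0.069$ and $27/4\le m^2\le13$. The function $me^{-0.069m^2/6}$ increases on this range, so the left side exceeds $1.006$. By Proposition 4.2 the coin is then optimal, and $4^pz_p\le2.1$. The same proposition describes the optimal laws for $1.92\cdot4^{-p}\le t<z_p$.

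It remains to solve (1.2). Its left side is smaller than $G(z)$ on $[1.92\cdot4^{-p},z_p)$, and hence on all of $(0,z_p)$ by (S). Let $t\uparrow z_p$ and take a limit point of the optimal parameters $s\in[0.1,0.51]$. This gives equality at $z_p$. For $z>z_p$, uniqueness in Theorem 1.1 gives $F_{T_s}(z)>G(z)$ for every $s$. The limits as $s\to0$ and $s\to1$ are $G(2^{p-1}z)$ and $1$, so the infimum also exceeds $G(z)$. ∎

## 5. Applications & outlook

The counterpart for $\mathcal W_p$ of the confidence region in [4, Theorem 5.1] is
$$\hat C_N(\alpha)=\Big\{P'\in\mathfrak P:\ \mathcal W_p^p(\hat P_N,P')\le\frac{\Phi^{-1}((1+\alpha)/2)}{2\sqrt N}\Big\}.$$

**Theorem 5.1.** *Let $p>1$ and $\alpha\in(0,1)$. The limit*
$$\lim_{N\to\infty}\inf_{P\in\mathfrak P}\Pr\big(P\in\hat C_N(\alpha)\big)$$
*equals $\alpha$ if $\alpha\ge\alpha_p$, and is smaller than $\alpha$ otherwise. In particular, it equals $\alpha$ whenever $p\ge2$ and $\alpha\ge0.105$.*

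*Proof.* By Proposition 2.2 and compactness, the limit is $F_*(G^{-1}(\alpha))$. Apply Theorem 1.1. For $p\ge2$, Theorem 1.2 gives $\alpha_p\le G(2.1/16)<0.105$. ∎

*Example 5.2.* For $p=2$, Theorem 1.2 gives $0.095<\alpha_2<0.105$. Solving (1.2) numerically gives $\alpha_2\approx0.102$, with $s\approx0.33$. As $\alpha$ falls through this level, the least favourable law jumps from the coin to a nearly uniform law on $\{0,\frac12,1\}$. At level $0.95$, the smallest asymptotically valid deterministic radius is approximately $0.99\,N^{-1/4}$.

*Example 5.3.* An explicit family attains the order of $r_p(\alpha)$ as $\alpha\downarrow0$. Let $P$ be uniform on $\{0,1/k,\dots,1\}$. Bounding the density (2.2) by its maximum gives
$$F_P(t)\le\frac{(2tk^p)^k}{k!}\cdot\frac{(k+1)^{(k+1)/2}}{(8\pi)^{k/2}}\le\big(3tk^{p-1/2}\big)^k.$$
With $k=\lceil\log(1/\alpha)\rceil$, this yields $q_\alpha(S_P)\ge k^{1/2-p}/(3e)$.

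Two questions remain open here. For $1<p<2$ the laws $T_s$ still bound $\alpha_p$ from below, but we have not shown that this bound is exact. We also do not know whether $|\operatorname{supp}P_\alpha|/\log(1/\alpha)$ converges as $\alpha\downarrow0$.
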